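\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HK}{\mathcal{H}(K)}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\mbC}{\mathbb{C}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\bx}{\mathbin{\square}}
\DeclareMathOperator{\End}{End}

\begin{document}

\title{Point-wise RKHS Representation of Algebraic Convolutional
Filters without Spectral Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial filter generated by the integral operator of a reproducing
kernel can be evaluated at any point by one inner product in the
associated reproducing kernel Hilbert space (RKHS). This is the main
theorem of a recent paper of Parada-Mayorga, Ribeiro, and Bazerque, whose
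proof goes through Mercer's theorem and a series description of the RKHS.
We give a proof that consists of one application of the Riesz
representation theorem and one substitution. It uses no eigenfunctions,
no infinite series, and no self-adjointness. It is valid for every bounded
measurable kernel on a finite measure space. It also shows that the
original formula, which is correct for real filter coefficients, needs a
conjugation when the coefficients are complex. The same substitution
represents all polynomial filters on graphons and digraphons, including
digraphons whose shift operator has no eigenfunctions.
\end{abstract}

\section{Introduction}

Filtering with integral operators is common to time-invariant systems and
to signal processing on limits of large graphs~\cite{lovasz,morency}.
Algebraic signal processing (ASP) describes such models by an algebra of
filters, a space of signals, and a homomorphism through which the first
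acts on the second~\cite{puschel}. When the signals form an RKHS, one can
ask for this action to be written with the kernel alone. This was done
in~\cite{rkhsconv} for convolutions that come from a monoid structure on
the domain.

Parada-Mayorga, Ribeiro, and Bazerque~\cite{source} treated the filters
$p(\bT_K)$, where $p$ is a polynomial and $\bT_K$ is the integral operator
of a continuous kernel $K$ on a compact subset of $\mbR^d$. From iterated
box products of $K$ they form a function $q_v$ for each point $v$, and they
filter a signal $f$ by the rule
\[
v\longmapsto\overline{\langle q_v,f\rangle}_{\HK}.
\]
Their Theorem~7 states that this rule is a homomorphism into the linear
maps of the RKHS $\HK$, and their Theorem~8 states that it returns
$p(\bT_K)f$. They single out this pair as their result of greatest
practical significance, and we refer to it as the main theorem. Their proof
expands all the functions involved in eigenfunctions of $\bT_K$.

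The proof given here starts from the observation that $q_v$ has $K$ as a
box factor. Such a factor turns the inner product of $\HK$ into an ordinary
integral, and that integral is the output of the filter.

The conversion of an inner product into an integral is classical, and we
claim no novelty for it. It is an instance of the rule that the representer
of a bounded functional is found by applying the functional to the
kernel~\cite{aronszajn,wahba}. The Riesz argument that we use for it is the
one used to embed measures in an RKHS~\cite[Lemma~26]{sfl}. In operator
form, it identifies $\bT_K$ with the adjoint of the natural map from $\HK$
to $L_2$, see~\cite[Prop.~5]{carmeli} and~\cite[Ch.~4]{steinwart}. The
resulting factorization of $\bT_K$ is a standard tool in learning
theory~\cite{rosasco}, and it is the closest earlier work. Our point is
that the main theorem is a direct specialization of the conversion, with no
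operator theory in between. We prove the conversion in full, and we use no
result of~\cite{source}.

The paper makes three contributions.

\begin{list}{}{\setlength{\labelwidth}{22pt}\setlength{\labelsep}{3pt}
\setlength{\leftmargin}{25pt}}
\item[\textbf{(C1)}] \textit{A direct proof of the main theorem:}
One identity gives the membership of $q_v$ in $\HK$, the invariance of
$\HK$, the point-wise formula, and the homomorphism property
(Theorem~\ref{thm_main}). Neither continuity nor compactness is needed.
\item[\textbf{(C2)}] \textit{Complex coefficients:}
The rule as printed in~\cite{source} returns $\overline p(\bT_K)f$, where
$\overline p$ has the conjugate coefficients. The printed statements
therefore hold for real $p$, and they hold for all $p$ once $q_v$ is formed
from $\overline p$. This correction cannot be avoided
(Remark~\ref{rem_conj}).
\item[\textbf{(C3)}] \textit{Graphons and digraphons:}
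The same substitution represents the polynomial filters of any bounded
symbol, symmetric or not (Theorem~\ref{thm_symbol}).
\end{list}

\textbf{Organization.} Section~\ref{sec_prelim} fixes the setting.
Section~\ref{sec_main} states the results, and Section~\ref{sec_disc}
compares the proof with the other available arguments. The proofs are in
the Appendix.

\section{Integral Operators and Box Products in RKHS}
\label{sec_prelim}

Throughout, $(\X,\mu)$ is a finite measure space and
$K:\X\times\X\to\mbC$ is a bounded, jointly measurable, positive
semidefinite kernel. This includes the setting of~\cite{source}, where
$\X\subset\mbR^d$ is compact, $K$ is continuous, and $\mu$ is a finite
Borel measure. (The measure is specified there in Theorems~5 and~6, on
which Theorems~7 and~8 are built.) We write $\B$ for the space of bounded
measurable functions on $\X$. Functions that agree almost everywhere are
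not identified, so all identities below hold at every point.

\subsection{Signals in the RKHS}

The RKHS $\HK$ is the Hilbert space of functions on $\X$ that contains each
$k_v=K(\cdot,v)$ and has the reproducing property
$f(v)=\langle f,k_v\rangle$~\cite{aronszajn,paulsen}. As in~\cite{source},
the inner product is linear in its first argument. Inner products and norms
are always those of $\HK$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq_sup}
|f(v)|\le\kappa\|f\|,\qquad \kappa=\sup_{u\in\X}\sqrt{K(u,u)}.
\end{equation}
The span of the $k_v$ is dense, since a function orthogonal to all of them
is zero. By~\eqref{eq_sup}, each $f\in\HK$ is then a uniform limit of
functions in this span. Hence $\HK\subset\B$.

\subsection{Symbols and Their Box Products}

A \emph{symbol} is a bounded, jointly measurable function $S$ on
$\X\times\X$. We put $S^*(u,v)=\overline{S(v,u)}$, so that $K^*=K$. The
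operator $\bT_S:\B\to\B$ and the box product are defined by
\begin{align}
(\bT_Sg)(u)&=\int_\X S(u,z)g(z)\,d\mu(z),\\
(S_1\bx S_2)(u,v)&=\int_\X S_1(u,z)S_2(z,v)\,d\mu(z).
\end{align}
These obey the rules of matrix multiplication. Indeed, the integrands are
bounded and $\mu$ is finite, so exchanging two integrals shows that $\bx$
is associative and that $\bT_{S_1}\bT_{S_2}=\bT_{S_1\bx S_2}$. Conjugating
the integral gives $(S_1\bx S_2)^*=S_2^*\bx S_1^*$. In particular, the
$r$-fold box powers satisfy
\begin{equation}\label{eq_rules}
\bT_{S^{\square r}}=\bT_S^{\,r},\qquad
(K^{\square r})^*=K^{\square r},\qquad r\ge1.
\end{equation}

For $p(t)=\sum_{r=0}^Rh_rt^r\in\mbC[t]$ we write
$\overline p(t)=\sum_{r=0}^R\overline{h_r}\,t^r$ and
\begin{equation}\label{eq_poly}
p(S^{\square})\bx K=h_0K+\sum_{r=1}^Rh_r\,S^{\square r}\bx K.
\end{equation}
This agrees with~\cite{source}, where the zeroth box power is a Dirac delta
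that acts as the unit.

\section{Algebraic Convolutions through the RKHS Inner Product}
\label{sec_main}

An algebraic signal model is a triplet $(\mathcal A,\mathcal H,\rho)$ made
of a unital algebra, a vector space, and a homomorphism
$\rho:\mathcal A\to\End(\mathcal H)$, that is, a linear map that preserves
products and the unit~\cite{puschel}. Here $\mathcal A=\mbC[t]$ and
$\mathcal H=\HK$.

\subsection{Homomorphisms Generated by the Kernel}

There are two ways to let a polynomial act on a signal. The classical one
is $\rho(p)f=p(\bT_K)f$. The point-wise one, introduced in~\cite{source},
is
\begin{equation}\label{eq_rhoK}
(\rho_K(p)f)(v)=\overline{\langle q_v,f\rangle}=\langle f,q_v\rangle,
\end{equation}
where
\begin{equation}\label{eq_q}
q_v=\big(p(K^{\square})\bx K\big)(\cdot,v)
   =\sum_{r=0}^Rh_rK^{\square(r+1)}(\cdot,v).
\end{equation}
The next statement contains Theorems~7 and~8 of~\cite{source}, with the
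conjugation made explicit.

\begin{theorem}\label{thm_main}
Let $K$ be a bounded, jointly measurable, positive semidefinite kernel on a
finite measure space $(\X,\mu)$. Then $\bT_K$ maps $\HK$ into itself. For
all $p\in\mbC[t]$ and $v\in\X$, the function $q_v$ belongs to $\HK$, and
\begin{equation}\label{eq_main}
\overline{\langle q_v,f\rangle}=\big(\overline p(\bT_K)f\big)(v)
\qquad\text{for all }f\in\HK.
\end{equation}
Consequently, $p\mapsto\rho_K(\overline p)$ is a homomorphism from
$\mbC[t]$ to $\End(\HK)$, and it equals $\rho$. On polynomials with real
coefficients, $\rho_K$ itself is a homomorphism and equals $\rho$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app_main}.
\end{proof}

The proof rests on the following identity, which is established in its
first paragraph: for all $g\in\B$ and $f\in\HK$,
\begin{equation}\label{eq_key}
\bT_Kg\in\HK\quad\text{and}\quad
\langle f,\bT_Kg\rangle=\int_\X f\,\overline g\,d\mu .
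\end{equation}
Its second paragraph takes $g$ to be a column of $K^{\square r}$.

\begin{remark}\label{rem_conj}
The conjugation in~\eqref{eq_main} is forced by the definitions. For the
constant polynomial $p=\mathrm i$ we have $q_v=\mathrm ik_v$, so
$\rho_K(p)f=-\mathrm if$, whereas $\rho(p)f=\mathrm if$. Thus, for every
$K\ne0$, the map~\eqref{eq_rhoK} is conjugate-linear in $p$ and differs
from $\rho$ on $\mbC[t]$. The proofs in~\cite{source} treat the values of
$p$ at the eigenvalues as real when they take conjugates.
\end{remark}

\begin{remark}
Theorem~\ref{thm_main} does not require $\mu$ to have full support, as
point-wise eigenfunction expansions in general do. Take
$K(u,v)=\min(u,v)$ on $[0,1]$, and let $\mu$ be Lebesgue measure restricted
to $[0,\frac12]$. The signal $f=k_1-k_{1/2}$ vanishes $\mu$-almost
everywhere, so all its Fourier coefficients are zero, yet $f(1)=\frac12$.
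Formula~\eqref{eq_main} remains valid for this signal at $v=1$.
\end{remark}

\subsection{Homomorphisms Generated by Graphons and Digraphons}

In~\eqref{eq_key} the function $g$ need not be related to $K$, so the
filter may be generated by another symbol. This is useful for a
\emph{digraphon}, which is a measurable function $W:[0,1]^2\to[0,1]$, with
$\mu$ the Lebesgue measure. A graphon is a symmetric digraphon.

\begin{theorem}\label{thm_symbol}
Let $K$ be as in Theorem~\ref{thm_main}, let $S$ be any symbol, and let
$p\in\mbC[t]$. For each $v\in\X$, the function
$s_v=\overline{(p(S^{\square})\bx K)(v,\cdot)}$ belongs to $\HK$, and
\begin{equation}\label{eq_symbol}
\langle f,s_v\rangle=\big(p(\bT_S)f\big)(v)
\qquad\text{for all }f\in\HK.
\end{equation}
If $S=W$ is a digraphon and $K=W\bx W^*$, then~\eqref{eq_symbol} defines a
homomorphism from $\mbC[t]$ to $\End(\HK)$.
\end{theorem}

\begin{proof}
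See Appendix~\ref{app_symbol}.
\end{proof}

For a graphon we have $\bT_K=\bT_W^2$, so the main theorem of~\cite{source}
covers the even polynomials in $\bT_W$, provided $W\bx W$ is continuous.
Theorem~\ref{thm_symbol} covers all polynomials, and it applies to the step
graphons of finite graphs. The following example shows that it also reaches
operators with no spectral decomposition.

\begin{example}\label{ex_volterra}
Let $W(u,z)=1$ for $z\le u$ and $W(u,z)=0$ otherwise. Then
$(\bT_Wf)(v)=\int_0^vf(z)\,dz$ and $K(u,v)=\min(u,v)$. The space $\HK$
consists of the absolutely continuous $f$ with $f(0)=0$ and $f'\in L_2$,
and $\langle f,g\rangle=\int_0^1f'\,\overline{g'}\,du$. The operator
$\bT_W$ has no eigenfunctions in $\HK$, because $f=\lambda f'$ and $f(0)=0$
force $f=0$. It is not self-adjoint on $\HK$ either, since
\[
\langle\bT_Wk_1,k_{1/2}\rangle=\tfrac18,\qquad
\langle k_1,\bT_Wk_{1/2}\rangle=\tfrac38 .
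\]
For $p(t)=t$ we have $s_v(u)=\int_0^v\min(z,u)\,dz$, with derivative
$\max(v-u,0)$. So~\eqref{eq_symbol} reads
\[
\int_0^v(v-u)f'(u)\,du=\int_0^vf(z)\,dz,
\]
as an integration by parts confirms.
\end{example}

\section{Discussion and Conclusions}
\label{sec_disc}

The point-wise representation of polynomial filters follows from the Riesz
representation theorem and the matrix rules~\eqref{eq_rules}. There are two
other arguments with which to compare this.

The first is the proof in~\cite{source}, the only written proof of the
theorem that we know. It invokes Mercer's theorem and the description of
$\HK$ and its inner product by weighted Fourier coefficients. It then
derives a spectral formula for box products (Theorem~6 there), estimates
one series to place $q_v$ in $\HK$, and estimates another to place the
output in $\HK$. Two further series computations give multiplicativity and
the agreement with $p(\bT_K)$. In our proof both memberships are the first
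half of~\eqref{eq_key}, the agreement is the second half, and
multiplicativity needs no computation.

The second argument can be assembled from the factorization
in~\cite{carmeli,steinwart,rosasco}, and it is already much shorter than
the first. One shows that the natural map $J:\HK\to L_2(\X,\mu)$ is bounded
and computes its adjoint. One deduces that $\bT_K$ acts on $\HK$ as the
self-adjoint operator $J^*J$. Finally, one writes $q_v=p(\bT_K)k_v$ and
moves $p(\bT_K)$ across the inner product. Our proof shares the first
stage, which amounts to~\eqref{eq_key}, although it needs no second Hilbert
space to state it. It replaces the later stages by a substitution. The
saving in length over this argument is modest, but an ingredient is
removed: self-adjointness is never established or used.
Example~\ref{ex_volterra} shows that the difference is not one of wording,
since there the shift operator is not self-adjoint and the substitution
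still applies.

Eigenfunctions remain the natural language for the frequency responses and
localization questions studied in~\cite{source}. They are not needed to
construct the point-wise implementation or to prove that it is correct.

\appendices
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm_main}}
\label{app_main}

\begin{proof}
Let $g\in\B$. By~\eqref{eq_sup}, the linear functional
$f\mapsto\int_\X f\,\overline g\,d\mu$ is bounded on $\HK$. By the Riesz
theorem it equals $\langle\cdot,w\rangle$ for some $w\in\HK$. Taking
$f=k_u$ gives
\[
w(u)=\overline{\langle k_u,w\rangle}
=\int_\X\overline{K(z,u)}\,g(z)\,d\mu(z)=(\bT_Kg)(u).
\]
This proves~\eqref{eq_key}. Since $\HK\subset\B$, it also shows that
$\bT_K$ maps $\HK$ into itself.

Now let $r\ge1$ and $g=K^{\square r}(\cdot,v)$. Then
$K^{\square(r+1)}(\cdot,v)=\bT_Kg$ lies in $\HK$, and~\eqref{eq_key}
and~\eqref{eq_rules} give
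\begin{align*}
\big\langle f,K^{\square(r+1)}(\cdot,v)\big\rangle
&=\int_\X K^{\square r}(v,z)f(z)\,d\mu(z)\\
&=(\bT_K^{\,r}f)(v).
\end{align*}
For $r=0$, the two outer terms are equal by the reproducing property.
Hence $q_v\in\HK$, and multiplying by $\overline{h_r}$ and summing over $r$
gives~\eqref{eq_main}. Thus $\rho_K(\overline p)=p(\bT_K)$ on $\HK$, and
evaluating polynomials at a fixed linear map of $\HK$ is a homomorphism.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_symbol}}
\label{app_symbol}

\begin{proof}
Put $P=\sum_{r=1}^Rh_rS^{\square r}$ and $g=\overline{P(v,\cdot)}\in\B$.
Conjugating~\eqref{eq_poly} and using $K^*=K$, we get
$s_v=\overline{h_0}\,k_v+\bT_Kg$. By~\eqref{eq_key} this function lies in
$\HK$, and
\[
\langle f,s_v\rangle=h_0f(v)+(\bT_Pf)(v)=\big(p(\bT_S)f\big)(v),
\]
where the last step is~\eqref{eq_rules}.

For the last assertion it remains to see that $\bT_W$ preserves $\HK$ when
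$K=W\bx W^*$. Here, and only here, we use the range
theorem~\cite[Thm.~11.3]{paulsen}, \cite[Prop.~1]{carmeli}: if
$W(u,\cdot)\in L_2(\X,\mu)$ for every $u$, then $W\bx W^*$ is positive
semidefinite, and its RKHS consists exactly of the functions
$u\mapsto\int_\X W(u,z)g(z)\,d\mu(z)$ with $g\in L_2(\X,\mu)$. Every
$f\in\HK$ is bounded and measurable, hence square integrable, and so
$\bT_Wf\in\HK$.
\end{proof}

\end{document}
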